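\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Reduction of sparse regression to the Gaussian sequence model
for every known subgaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that sparse linear regression can be converted into the Gaussian
sequence model whenever the rows of the design are drawn from a known
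subgaussian distribution, whatever the dependence between the covariates.
Consider $n$ observations, an $s$-sparse vector $\theta\in\R^d$, design
covariance $\Sigma$, and independent noise with known variance $\sigma^2$ and
bounded kurtosis. Put $D=s\log(ed/s)$. For $D=o(n)$ we construct a randomized
estimator whose law in $\R^d$ is within $o(1)$, in total variation, of
$\cN(\theta,(1+o(1))\sigma^2\Sigma^{-1}/n)$. Under Gaussian noise, the factor
$1+o(1)$ can be dropped if $D=o(n^{2/3})$, and the two models are
asymptotically equivalent if $D=o(n^{1/2})$. For Gaussian noise, $\Sigma=I$ and
$d\ge n^{1+\gamma}$ with $\gamma>0$, each of the three conditions is necessary
for every such design. The main tool is a central limit theorem in total
variation for randomized sums of subgaussian vectors, which needs only
$n\gg\log d$. The same construction shows that every norm of a normalized sum
of $n$ i.i.d.\ isotropic subgaussian vectors has its Gaussian expectation, up
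to a relative error $O(\sqrt{\log(dn)/n})$.
\end{abstract}

\section{Introduction}

The sharpest results on variable selection have been obtained in the Gaussian
sequence model. Butucea, Ndaoud, Stepanova and Tsybakov \cite{BNST} found there
the phase transitions for exact and almost full recovery under Hamming loss,
together with selectors that reach them adaptively. Further exact results are
in \cite{BMNT,ACR}. The motivation for this work is high-dimensional
regression, of which the sequence model is an idealization. This paper asks
when the idealization can be justified by a single theorem that covers all
procedures at once.

We observe independent pairs $(x_i,Y_i)$ such that
\begin{equation}\label{reg}
Y_i=\ip{x_i}{\theta}+\sigma\xi_i,\qquad i=1,\dots,n.
\end{equation}
Here $n\ge2$, the level $\sigma>0$ is known, and $\theta$ lies in the set
$\Theta_d(s)$ of vectors in $\R^d$ with at most $s$ nonzero components. For a
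constant $K\ge1$, the noise variables are i.i.d., independent of the design,
and satisfy
\begin{equation}\label{noise}
\E\xi_i=0,\qquad \E\xi_i^2=1,\qquad \E\xi_i^4\le 3K^4 .
\end{equation}
The vectors $x_i$ have a known law $\mu$ in the class $\cM_d(K)$ defined by
\begin{equation}\label{subg}
\E x=0,\qquad \E xx^\top=I,\qquad
\E e^{\ip ux}\le e^{K^2|u|^2/2}\quad\text{for all }u\in\R^d .
\end{equation}
Condition \eqref{subg} concerns one-dimensional projections only. It requires
no independence between coordinates, no density and no functional inequality.
A general covariance matrix is treated in Section~\ref{sec:corr}.

We compare \eqref{reg} with the experiment $\cS_n(v)$ in which one observes
\begin{equation}\label{seq}
Z=\theta+\sigma\sqrt{v/n}\;g,\qquad g\sim\cN(0,I_d),\qquad\theta\in\Theta_d(s).
\end{equation}
The regression experiment with standard Gaussian $\xi_i$ is denoted by $\cR_n$.
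For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the
deficiency and the Le Cam distance are
\[
\df(\mathcal E,\mathcal F)=\inf_{M}\sup_\theta\TV(MP_\theta,Q_\theta),\qquad
\Delta(\mathcal E,\mathcal F)=\max\{\df(\mathcal E,\mathcal F),
\df(\mathcal F,\mathcal E)\},
\]
where $M$ ranges over Markov kernels. If $\df(\cR_n,\cS_n(v))$ is small, then
any selector, test or confidence set designed for \eqref{seq} can be run on
regression data with almost the same error probabilities.

Earlier work passes from \eqref{seq} to \eqref{reg} one problem at a time: see
\cite{ITV} for detection, \cite{GGWM} for the minimax estimation constant under
Gaussian design, and \cite{NT} for support recovery. Ndaoud and Tsybakov
\cite{NT} split the sample and debias a pilot estimator, so that each
coordinate, taken separately, resembles \eqref{seq}. The classical analysis of
the debiased Lasso \cite{ZZ,GBRD} gives a Gaussian approximation in the
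supremum norm when $s=o(\sqrt n/\log d)$. For Gaussian designs with known
covariance, under conditions on that covariance, Javanmard and Montanari
\cite{JM} extend it to $s=o(n/\log^2d)$. They expect the same to hold for a
broad class of subgaussian rows and note that new ideas are needed. These
approximations, like the central limit theorems over rectangles \cite{CCK}, do
not control arbitrary events. Asymptotic equivalence does, but its classical
theory \cite{BL,Nus,Rei} deals with smoothness classes, whose effective
dimension is smaller than $n$.

We obtain control of all events, for all $\mu\in\cM_d(K)$, and with $d$ allowed
to be as large as $e^{o(n)}$. Put
\[
D=s\log(ed/s).
\]
Our main result is that, for fixed $K$ and $D=o(n)$, an observation from
$\cS_n(1+o(1))$ can be produced from the data \eqref{reg} with vanishing error
in total variation. So the sequence model is available, with the efficient
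variance, in the whole range where the estimation rate $D/n$ tends to zero. The
construction is randomized and uses the law $\mu$. We make no claim about its
computational cost.

Section~\ref{sec:main} contains the construction, a general central limit
theorem in total variation, and the nonasymptotic bounds for regression.
Section~\ref{sec:ext} covers correlated covariates, gives a central limit
theorem for all norms, and shows that the reduction fails for deterministic and
Hadamard designs when $n\log d=o(d)$. In Section~\ref{sec:asymp} we prove that,
for Gaussian noise and $d\ge n^{1+\gamma}$, the comparison has phase
transitions at $D\asymp n$, $n^{2/3}$ and $n^{1/2}$, the same for all
$\mu\in\cM_d(K)$. Section~\ref{sec:adapt} transfers adaptive selectors to
regression. The longer proofs are collected in the Appendix.

Our starting point is recent work in probability. Building on \cite{Tal87,Liu},
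van Handel \cite{vH} showed that a subgaussian vector is a conditional
expectation of a Gaussian vector, at the price of a constant factor in the
variance. The idea of choosing this coupling with uniformly log-concave
conditional laws is due to Hua, Song and Tudose \cite{HST}. Completing a
martingale of bounded quadratic variation to a Gaussian vector is a classical
device; see \cite{EL}, and see \cite{EMZ,RH} for martingale methods in
high-dimensional Gaussian comparison. We add two things. We remove the constant
factor, by reusing the Gaussian vector already built in place of fresh noise.
We also show that the output stays Gaussian when the law of the data is tilted
in an unknown direction.

\section{Nonasymptotic reductions}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$A_+$ for the positive part of a symmetric matrix and $\varphi_A$ for the
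density of $\cN(0,A)$. Inside $\TV$, a random vector stands for its law. The
constants $C,c>0$ depend only on $K$ and may change from line to line.

\begin{lemma}\label{lem:key}
Let $\mu\in\cM_d(K)$. There are a number $L\in[1,C]$ and a Markov kernel
$\Pi(x;\cdot)$, which produces a vector $N\in\R^d$ and a symmetric matrix
$0\preceq V\preceq LI$, such that:
\begin{itemize}
\item[(i)] $\int\exp(\ip\lambda N-\lambda^\top V\lambda/2)\,\Pi(x;dN,dV)=1$ for
all $x,\lambda\in\R^d$;
\item[(ii)] if $x\sim\mu$ and $(N,V)\sim\Pi(x;\cdot)$, then $G=x+N$ has law
$\cN(0,LI)$, and $U=LI-V$ satisfies $\E U=I$.
\end{itemize}
\end{lemma}

Replacing each $x_i$ by $x_i+N_i$ would make the design Gaussian, but it would
multiply the variance by $L$. Instead, we look for the vectors $N_i$ inside a
Gaussian vector $T$ that we already hold.

\medskip\noindent
{\bf The absorption step.} The inputs are a batch of vectors $x_i$ with real
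weights $a_i$, two vectors $T,Z'\in\R^d$, and numbers $k,r>0$. We set
$b=\sum a_i^2$ and require $k\ge2Lb$. Draw the pairs $(N_i,V_i)$ from the law
whose density with respect to $\bigotimes_i\Pi(x_i;\cdot)$ is proportional to
\[
\varphi_A\Big(T-\sum a_iN_i\Big),\qquad\text{where } A=kI-\sum a_i^2V_i .
\]
Then put $U_i=LI-V_i$ and
\begin{equation}\label{step}
W=\sum a_i^2U_i,\qquad T^+=T+\sum a_ix_i+(rI-W)_+^{1/2}Z' .
\end{equation}

To see why this works, let $T\sim\cN(0,kI)$ and $x_i\sim\mu$ be independent.
Then $T+\sum a_ix_i$ is distributed as an $\cN(0,kI)$ vector plus a
conditionally Gaussian vector with covariance $W$; see Lemma~\ref{lem:step}.
The matrix $W$ concentrates around $bI$. Hence, with $Z'$ standard Gaussian and
$r$ slightly larger than $b$, the vector $T^+$ is close to $\cN(0,(k+r)I)$. It
can then absorb a larger batch. The constant $L$ limits the growth of the
batches but does not multiply the final variance. Iterating the step gives the
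following result.

\begin{theorem}\label{th:clt}
Let $\mu\in\cM_d(K)$, $\delta\in(0,1]$, and $a\in\R^n$ with $|a|=1$. There is a
randomized statistic $Z$ of $x_1,\dots,x_n$, depending only on $\mu,\delta,a$,
with $\E(Z\mid x_1,\dots,x_n)=\sum a_ix_i$ and with the following property. If
the $x_i$ are independent with arbitrary laws $Q_i$ such that
$H_i=\KL(Q_i\|\mu)<\infty$, then
\[
\TV\Big(Z,\ \cN\Big(\sum_ia_i\E x_i,\,(1+\delta)I\Big)\Big)
\le C\delta^{-3/2}\varepsilon,\qquad
\varepsilon^2=\sum_ia_i^2H_i+\Big(\log(2d)+\sum_iH_i\Big)\sum_ia_i^4 .
\]
\end{theorem}

For equal weights and a common law $Q$, we have
$\varepsilon^2=2\KL(Q\|\mu)+\log(2d)/n$. Thus only the divergence of a single
observation has to be small. The samples from $Q$ and from $\mu$ may be almost
mutually singular, and the mean $\sqrt n\,\E x_1$ may be large.

In regression we apply Theorem~\ref{th:clt} conditionally on the residuals of a
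pilot estimator, which serve as weights.

\begin{theorem}\label{th:main}
Let $\mu\in\cM_d(K)$ and $\delta\in(0,1]$. There is a randomized estimator
$\tilde\theta$, depending only on the data and on $\mu,\sigma,s,\delta$, such
that for every noise law satisfying \eqref{noise},
\[
\sup_{\theta\in\Theta_d(s)}
\TV\Big(\tilde\theta,\ \cN\Big(\theta,\frac{(1+\delta)\sigma^2}{n}I\Big)\Big)
\le \frac{C}{\delta^{2}}\sqrt{\frac Dn}.
\]
\end{theorem}

There is no condition on the magnitude of $\theta$. Under Gaussian noise, the
factor $1+\delta$ can be removed by taking $Z'$ in \eqref{step}, as well as
$T$, from the Gaussian vector already built.

\begin{theorem}\label{th:exact}
For every $\mu\in\cM_d(K)$,
\begin{align}
\df(\cR_n,\cS_n(1))&\le C\Big(\frac{D^{3/2}}{n}+\sqrt{\frac Dn}\,\log n\Big),
\label{oneside}\\
\Delta(\cR_n,\cS_n(1))&\le C\Big(\frac{D}{\sqrt n}+\sqrt{\frac Dn}\,\log n\Big).
\label{twoside}
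\end{align}
\end{theorem}

See the Appendix for the proofs of the four statements of this section.

\section{Extensions and limits of the reduction}\label{sec:ext}

\subsection{Correlated covariates and other parameter sets}\label{sec:corr}

For correlated covariates, the limit is the sequence model with dependent
noise, as studied in \cite{HJ} and \cite[Section 3.1]{BNST}. No condition on
the spectrum of the covariance matrix is needed.

\begin{theorem}\label{th:corr}
Let $\Sigma$ be a known positive definite matrix, and let $\Sigma^{-1/2}x_i$
have a known law in $\cM_d(K)$. Let $\theta$ range over a known union of $M$
linear subspaces of dimension at most $s$. Then Theorems~\ref{th:main}
and~\ref{th:exact} hold with $I$ replaced by $\Sigma^{-1}$ in the Gaussian
model and with $D=s+\log M+\log(2d)$.
\end{theorem}

\begin{proof}
The Appendix proves both theorems for such unions when $\Sigma=I$. Apply them
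to the covariates $\Sigma^{-1/2}x_i$ and the parameter $\Sigma^{1/2}\theta$,
which ranges over a union of the same kind. Then multiply the Gaussian
observation by $\Sigma^{-1/2}$.
\end{proof}

For $\Theta_d(s)$, this value of $D$ is at most $3s\log(ed/s)$. Group sparsity
is covered as well.

\subsection{A central limit theorem for all norms}

Talagrand's comparison theorem \cite{Tal87} bounds the expected supremum of a
subgaussian process by a constant times its Gaussian counterpart. There is no
matching lower bound in general. After averaging $n\gg\log d$ copies, both
bounds hold with constant $1+o(1)$.

\begin{theorem}\label{th:norms}
Let $x_1,\dots,x_n$ be i.i.d.\ with law $\mu\in\cM_d(K)$ and let
$g\sim\cN(0,I)$. For every nonempty bounded set $B\subset\R^d$,
\[
\Big|\,\E\sup_{t\in B}\Big\langle t,\frac1{\sqrt n}\sum_{i=1}^nx_i\Big\rangle
-\E\sup_{t\in B}\ip tg\Big|
\le C\sqrt{\frac{\log(dn)}n}\ \E\sup_{t\in B}\ip tg .
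\]
\end{theorem}

See the Appendix for the proof. The bound does not involve the metric entropy
of $B$, which can be far larger than $n$. A sample size of order $\log d$ is
needed: for independent signs, the supremum norm of the normalized sum is at
most $\sqrt n$, while its Gaussian value is $(1+o(1))\sqrt{2\log d}$.

\subsection{Designs for which the reduction fails}

The conclusion of Theorem~\ref{th:main} does not hold conditionally on the
design. Nor can subgaussianity be replaced by boundedness of the entries.

\begin{theorem}\label{th:fail}
Let the noise be Gaussian, let $s\ge1$, fix $v\ge1$, and let $d\to\infty$ with
$n\log d=o(d)$. Assume one of the following:
\begin{itemize}
\item[(i)] the design matrix is deterministic, with columns of norm $\sqrt n$;
\item[(ii)] the $x_i$ are i.i.d.\ uniform on the rows of a $d\times d$ Hadamard
matrix and their negatives.
\end{itemize}
Then $\liminf\df(\cR_n,\cS_n(v))\ge1/(120v)$.
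\end{theorem}

See the Appendix for the proof. In particular, no restricted isometry or
incoherence property of the design matrix implies the reduction.

\section{Asymptotic analysis. Three phase transitions}\label{sec:asymp}

We now let $n\to\infty$. The quantities $d,s,\mu$ may depend on $n$, while $K$
is fixed.

\begin{theorem}\label{th:phase}
Let $\mu\in\cM_d(K)$ and $d\ge n^{1+\gamma}$ for a fixed $\gamma>0$. Then:
\begin{itemize}
\item[(i)] $\df(\cR_n,\cS_n(v_n))\to0$ for some sequence $v_n\to1$ if and only
if $D=o(n)$;
\item[(ii)] $\df(\cR_n,\cS_n(1))\to0$ if and only if $D=o(n^{2/3})$;
\item[(iii)] $\Delta(\cR_n,\cS_n(1))\to0$ if and only if $D=o(n^{1/2})$.
\end{itemize}
The three conditions are sufficient without the assumption $d\ge n^{1+\gamma}$.
\end{theorem}

See the Appendix for the proof. The transitions have simple causes. A signal
that cannot be estimated has $n|\theta|^2/\sigma^2$ of order up to $D$. In
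regression, the components of such a signal act as noise for each other. This
costs an amount of information of order $D^2/n$. The cost is comparable to the
total information $D$ when $D\asymp n$, and to its random fluctuation $\sqrt D$
when $D\asymp n^{2/3}$. In the other direction, $\sum Y_i^2$ reveals the
presence of the signal as soon as $D\gtrsim\sqrt n$, as observed in \cite{ITV}.
The sequence model has no such statistic when $d\ge n^{1+\gamma}$.

\section{Adaptive selectors in regression}\label{sec:adapt}

Let $\Theta_d(s,a)$ be the set of $\theta\in\Theta_d(s)$ whose nonzero
components are at least $a$ in absolute value. Let $\eta\in\{0,1\}^d$ be the
indicator of the support of $\theta$, and let $|\cdot|_1$ denote the Hamming
norm. We assume that only an upper bound $s^*$ on $s$ is known, with
\begin{equation}\label{sstar}
d/s^*\to\infty,\qquad D^*=s^*\log(ed/s^*)=o(n).
\end{equation}
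Take $\tilde\theta$ from Theorem~\ref{th:main} with sparsity $s^*$ and
$\delta_n=(D^*/n)^{1/8}$, and put $\sigma_n^2=(1+\delta_n)\sigma^2/n$. Under
Gaussian noise and $D^*=o(n^{2/3})$, one can use Theorem~\ref{th:exact} instead
and take $\delta_n=0$.

\begin{theorem}\label{th:adapt}
Let $\mu\in\cM_d(K)$ and assume \eqref{noise} and \eqref{sstar}. Let $s\le s^*$
and put $\ell=\log(d/s-1)$.
\begin{itemize}
\item[(i)] Let $\hat\eta$ be the adaptive selector of \cite[Theorem 5.2]{BNST},
applied to $\tilde\theta$ with noise level $\sigma_n$. If
$a^2\ge\sigma_n^2\big(2\ell+16\sqrt{\ell\log\log(d/s^*-1)}\big)$, then
$|\hat\eta-\eta|_1/s\to0$ in probability, uniformly over $\Theta_d(s,a)$.
\item[(ii)] Let $\hat\eta_j=I(|\tilde\theta_j|\ge\sigma_n\sqrt{2\log d})$. If
$s\to\infty$ and $a\ge\sigma_n(\sqrt{2\log(d-s)}+\sqrt{2\log s})$, then
$\Pb_\theta(\hat\eta\ne\eta)\to0$ uniformly over $\Theta_d(s,a)$.
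\item[(iii)] The Benjamini--Hochberg procedure at level $q$, applied to the
$p$-values $2\Phi(-|\tilde\theta_j|/\sigma_n)$, has false discovery rate
$q(1-|\eta|_1/d)+o(1)$ uniformly over $\Theta_d(s^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that $\tilde\theta\sim\cN(\theta,\sigma_n^2I)$ exactly. Under the
conditions of (i) and (ii), Theorems 5.2 and 5.1 of \cite{BNST} state that the
maximal expected Hamming loss is $o(s)$ and $o(1)$, respectively. Markov's
inequality gives (i) and (ii). For independent $p$-values that are uniform
under the null, the false discovery rate is exactly $q(1-|\eta|_1/d)$
\cite{BY}. All three conclusions concern expectations of functions with values
in $[0,1]$. They change by $o(1)$ when we return to the true law of
$\tilde\theta$.
\end{proof}

\begin{remark}
The same argument transfers any statement about probabilities or bounded
losses. It does not transfer expectations of unbounded losses, which is why (i)
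and (ii) are stated in probability.
\end{remark}

\appendix
\section{Appendix}

We take $\sigma=1$ and use four standard facts.
\begin{itemize}
\item[(F1)] $\TV(\cN(u,kI),\cN(u',kI))\le|u-u'|/\sqrt k$.
\item[(F2)] If $x\sim Q$, then $|\E x|^2\le2K^2\KL(Q\|\mu)$. This follows from
\eqref{subg} and the variational formula for the divergence.
\item[(F3)] If the law of $G$ has divergence at most $\kappa$ from $\cN(0,LI)$,
then $G$ can be coupled with $G^\circ\sim\cN(0,LI)$ so that
$\E|G-G^\circ|^2\le2L\kappa$ \cite{Tal96}.
\item[(F4)] For independent centered symmetric $d\times d$ matrices with
$\|A_i\|\le c_i$, we have
$\Pb(\|\sum A_i\|\ge t)\le2d\exp(-t^2/(8\sum c_i^2))$ \cite[Theorem 1.3]{Tro}.
Hence $\E\|\sum A_i\|\le C(\log(2d)\sum c_i^2)^{1/2}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \cite[Corollary 1.2]{vH}, there is a universal constant $c_*$ such that
$x\sim\mu$ can be coupled with $g\sim\cN(0,I)$ so that $x=c_*K\,\E(g\mid x)$.
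Put $L=(2c_*K)^2$ and $G=\sqrt L\,g$. Then $x=\frac12\E(G\mid x)$.

Suppose first that $x$ takes finitely many values $y_j$, with probabilities
$p_j>0$. For $u_j\in\R$ and $v_j\in\R^d$, consider the smooth function
\[
\Psi(u,v)=\E\log\sum_jp_je^{u_j+\ip{v_j}G}-\sum_jp_j\big(u_j+\ip{v_j}{y_j}\big).
\]
Since $\E x=0$, it is unchanged when a common pair is added to all the
$(u_j,v_j)$. So we may restrict it to the subspace where $\sum p_ju_j=0$ and
$\sum p_jv_j=0$. On this subspace, $m(u,v)=\E\max_j(u_j+\ip{v_j}G)$ is
continuous, positively homogeneous, and strictly positive away from the origin.
If $J$ is the index with $x=y_J$, then
\[
\sum_jp_j\ip{v_j}{y_j}=\tfrac12\E\big(u_J+\ip{v_J}G\big)\le\tfrac12m(u,v).
\]
Thus $\Psi\ge m/2+\log\min_jp_j$, and $\Psi$ attains its minimum. At a
minimizer, set
\[
w_j(z)=\frac{p_je^{u_j+\ip{v_j}z}}{\sum_lp_le^{u_l+\ip{v_l}z}} .
\]
The first-order conditions are $\E w_j(G)=p_j$ and $\E[Gw_j(G)]=p_jy_j$. Hence
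the law $\nu_j$ with density $w_j\varphi_{LI}/p_j$ has mean $y_j$, and
$\sum p_j\nu_j=\cN(0,LI)$.

Each $w_j$ is log-concave. By Caffarelli's contraction theorem \cite{Caf},
$\nu_j$ is the law of $f_j(B_1)$, where $B$ is a standard Brownian motion in
$\R^d$ and $f_j$ is $\sqrt L$-Lipschitz. Given $x=y_j$, put
\[
\Gamma_t=\E(\nabla f_j(B_1)\mid B_t),\qquad
N=f_j(B_1)-y_j=\int_0^1\Gamma_t\,dB_t,\qquad
V=\int_0^1\Gamma_t\Gamma_t^\top dt,
\]
where the second equality for $N$ is the Clark--Ocone formula. Then
$0\preceq V\preceq LI$ and $x+N\sim\cN(0,LI)$. Property (i) holds because the
exponential martingale has bounded quadratic variation.

For general $\mu$, let $x^{(l)}$ be the conditional expectations of $x$ along
increasing finite partitions that generate the Borel sets. Then $x^{(l)}\to x$
almost surely, and $x^{(l)}=\frac12\E(G\mid x^{(l)})$, which is all that was
used above. The resulting triples $(x^{(l)},N^{(l)},V^{(l)})$ are tight. Let
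$(x,N,V)$ be a limit in law along a subsequence. We still have
$0\preceq V\preceq LI$ and $x+N\sim\cN(0,LI)$. Property (i) at $2\lambda$ gives
\begin{equation}\label{second}
\E\big[\exp(2\ip\lambda N-\lambda^\top V\lambda)\mid x\big]\le e^{L|\lambda|^2}
\end{equation}
for each approximating triple. By uniform integrability,
$\E[\psi(x)\exp(\ip\lambda N-\lambda^\top V\lambda/2)]=\E\psi(x)$ in the limit,
for all bounded continuous $\psi$. So the conditional law $\Pi(x;\cdot)$ of
$(N,V)$ satisfies (i) for $\mu$-almost all $x$ and all rational $\lambda$, hence
for all $\lambda$ by continuity. On the exceptional set of $x$, take $N=0$ and
$V=0$.

Finally, differentiating (i) at $\lambda=0$ gives $\E(N\mid x)=0$ and
$\E(NN^\top\mid x)=\E(V\mid x)$. Therefore $LI=I+\E V$, so $\E U=I$ and
$L\ge1$.
\end{proof}

The next lemma describes one absorption step when all its inputs are tilted.

\begin{lemma}\label{lem:step}
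In the absorption step, let $x_i\sim Q_i$, $T\sim\cN(k\lambda,kI)$ and
$Z'\sim\cN(\nu,I)$ be independent. Let $H_i=\KL(Q_i\|\mu)<\infty$, and put
$G_i=x_i+N_i$ and $\alpha=\sum a_i^2H_i+|\lambda|^2\sum a_i^4$.
\begin{itemize}
\item[(a)] The triples $(x_i,N_i,V_i)$ are independent, with laws
\begin{equation}\label{tilt}
\exp\big(a_i\ip\lambda N-a_i^2\lambda^\top V\lambda/2\big)\,
\Pi(x;dN,dV)\,Q_i(dx).
\end{equation}
Given the triples, $T+\sum a_ix_i$ is Gaussian with mean $\sum a_iG_i+A\lambda$
and covariance $A=(k-Lb)I+W$.
\item[(b)] $\E\|W-bI\|\le C\sqrt{b\alpha}+C(\log(2d)\sum a_i^4)^{1/2}$.
\item[(c)] For every $u\in\R^d$,
\begin{multline*}
\TV\Big(T^+,\ \cN\Big(k\lambda+\sum a_i\E x_i+u,\,(k+r)I\Big)\Big)\\
\le\Pb(W\not\preceq rI)
+\frac C{\sqrt k}\Big(\sqrt\alpha+\E\big|(rI-W)_+^{1/2}\nu-u\big|\Big).
\end{multline*}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\bar N=\sum a_iN_i$. The integral of $\varphi_A(t-\bar N)$ with
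respect to $\bigotimes\Pi(x_i;\cdot)$ is a density in $t$, and it is continuous
because $A\succeq kI/2$. By Lemma~\ref{lem:key}(i), its Laplace transform is
that of $\cN(0,kI)$. So the normalizing constant in the absorption step is
$\varphi_{kI}(T)$. Given the $x_i$, the joint density of $T$ and the pairs
$(N_i,V_i)$ is therefore
\[
e^{\ip\lambda t-k|\lambda|^2/2}\,\varphi_A(t-\bar N)
=\varphi_A(t-\bar N-A\lambda)
\prod_i\exp\big(a_i\ip\lambda{N_i}-a_i^2\lambda^\top V_i\lambda/2\big).
\]
Each factor of the product integrates to one against $\Pi(x_i;\cdot)$. This
proves (a).

(b) Let $\kappa_i$ be the divergence of the law \eqref{tilt} from
$\Pi(x;dN,dV)\mu(dx)$. The chain rule, Jensen's inequality and \eqref{second}
give $\kappa_i\le H_i+La_i^2|\lambda|^2$. Thus $\sum a_i^2\kappa_i\le L\alpha$.
Since $0\preceq U_i\preceq LI$, Pinsker's inequality and
Lemma~\ref{lem:key}(ii) give $\|\E U_i-I\|\le L\sqrt{\kappa_i}$. By
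Cauchy--Schwarz, $\|\E W-bI\|\le C\sqrt{b\alpha}$. It remains to apply (F4) to
$W-\E W$.

(c) Let $g\sim\cN(0,I)$ be independent of everything else, and put
\[
T^*=\sum a_iG_i+A\lambda+(rI-W)_+^{1/2}\nu+\sqrt{k-Lb+r}\;g .
\]
By (a), on the event $\{W\preceq rI\}$ the vectors $T^+$ and $T^*$ have the same
conditional law given the triples. Hence
$\TV(T^+,T^*)\le\Pb(W\not\preceq rI)$. Also by (a),
$\E(\sum a_iG_i+A\lambda)=k\lambda+\sum a_i\E x_i$.

The law of $G_i$ has divergence at most $\kappa_i$ from $\cN(0,LI)$. By (F3) we
can write $G_i=G_i^\circ+E_i$, independently over $i$, with
$G_i^\circ\sim\cN(0,LI)$ and $\E|E_i|^2\le2L\kappa_i$. Then
\[
T^*=k\lambda+\sum a_i\E x_i+u+\Big(\sum a_iG_i^\circ+\sqrt{k-Lb+r}\;g\Big)+e,
\]
where
\[
e=\sum a_i(E_i-\E E_i)+(W-\E W)\lambda+\big((rI-W)_+^{1/2}\nu-u\big).
\]
The first two terms of $e$ are sums of independent centered vectors, and each
has second moment at most $C\alpha$. The vector in large parentheses has law
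$\cN(0,(k+r)I)$. Condition on everything except $g$ and apply (F1), with
$k-Lb+r\ge k/2$. Removing $e$ then changes the law by at most
$C\,\E|e|/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
If $\max a_i^2>\delta/(8L)$, then $\varepsilon\ge c\delta$ and the bound is
trivial with $Z=\sum a_ix_i$. Otherwise, cut the indices into consecutive
batches $I_1,\dots,I_J$ as follows. Write $b_j=\sum_{i\in I_j}a_i^2$ and
$B_j=b_1+\dots+b_{j-1}$, and take each $I_j$ as long as possible subject to
$b_j\le(\delta/2+B_j)/(2L)$. Every batch except the last has
$b_j\ge(\delta/2+B_j)/(4L)$. Hence $J\le C\log(e/\delta)$.

Put $k_1=\delta/2$, $r_j=b_j+\delta/(2J)$ and $k_{j+1}=k_j+r_j$, so that
$k_{J+1}=1+\delta$. Draw $T_1\sim\cN(0,k_1I)$. Obtain $T_{j+1}$ from $T_j$ by
absorbing the batch $I_j$, with parameters $k_j,r_j$ and a fresh standard
Gaussian vector $Z'$. Let $Z=T_{J+1}$. All the added noise is conditionally
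centered, so $\E(Z\mid x_1,\dots,x_n)=\sum a_ix_i$. The construction is jointly
measurable in the weights and the data.

Define $\lambda_j$ by $k_j\lambda_j=\sum a_i\E x_i$, where the sum runs over the
batches before $I_j$. Let $e_j=\TV(T_j,\cN(k_j\lambda_j,k_jI))$, so $e_1=0$. By
(F2) and Cauchy--Schwarz,
\[
|\lambda_j|^2\le\frac{2K^2B_j}{k_j^2}\sum_{i=1}^nH_i
\le\frac{2K^2}{k_j}\sum_{i=1}^nH_i .
\]
Set
\[
\varepsilon_j^2=\sum_{i\in I_j}a_i^2H_i
+\Big(\log(2d)+\sum_{i=1}^nH_i\Big)\sum_{i\in I_j}a_i^4 .
\]
Then $\sum_j\varepsilon_j^2=\varepsilon^2$, and the quantity $\alpha$ of
Lemma~\ref{lem:step} for batch $j$ is at most $C\varepsilon_j^2/k_j$.

The vector $T_j$ is independent of batch $j$. We may therefore replace it by
its Gaussian approximation, at a cost $e_j$. Since $b_j\le k_j$,
Lemma~\ref{lem:step}(b) and Markov's inequality then give
$\Pb(W\not\preceq r_jI)\le CJ\varepsilon_j/\delta$. Since $k_j\ge\delta/2$,
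Lemma~\ref{lem:step}(c) with $\nu=u=0$ gives
$e_{j+1}\le e_j+CJ\varepsilon_j/\delta$. Summing over $j$, we obtain
\[
e_{J+1}\le CJ^{3/2}\varepsilon/\delta\le C\delta^{-3/2}\varepsilon .\qedhere
\]
\end{proof}

To apply these results to regression, we need to know that one response carries
little information about its covariates.

\begin{lemma}\label{lem:info}
Let $R=\ip hx+\xi+\rho\zeta$, where $x\sim\mu$, $\xi$ and $\zeta\sim\cN(0,1)$
are independent, $\E\xi=0$, $\E\xi^2\le1$, $0<\rho\le1$ and $|h|\le1$. Let
$H(R)$ be the divergence from $\mu$ of the conditional law of $x$ given $R$.
Then $\E[(1+R^2)H(R)]\le C|h|^2/\rho^2$. Moreover, for $m$ independent copies,
\[
\E\Big|\sum_{i=1}^mR_i\,\E(x_i\mid R_i)-mh\Big|^2\le Cm|h|^2/\rho^2 .
\]
\end{lemma}

\begin{proof}
Put $z=\ip hx$ and let $p$ be the density of $z+\rho\zeta$. The conditional law
of $x$ given $(R,\xi)$ has density
$\varphi_{\rho^2}(\rho\zeta)/p(z+\rho\zeta)$ with respect to $\mu$. By Jensen's
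inequality, $\log p(y)\ge\log\varphi_{\rho^2}(0)-(y^2+|h|^2)/(2\rho^2)$. By
convexity of the divergence, conditioning on $\xi$ as well can only increase
its mean given $R$. Hence
\[
\E[(1+R^2)H(R)]\le\frac1{2\rho^2}\,
\E\big[(1+R^2)(z^2+|h|^2+2\rho z\zeta)\big].
\]
We have $\E[(1+R^2)z\zeta]=2\rho|h|^2$ and $\E z^4\le C|h|^4$, which gives the
first bound. The second follows from the first, from $\E[Rx]=h$ and from (F2).
\end{proof}

The next lemma is the two-step localization of \cite{Nus}. In this lemma and in
the two proofs after it, $\theta$ ranges over a union $\Theta$ of $M$ subspaces
of dimension at most $s$, and $D=s+\log M+\log(2d)$. We may assume $n\ge4$,
since otherwise the theorems are trivial.

\begin{lemma}\label{lem:loc}
Let $1\le v\le6$, $c_0,c_2,c_3\ge0$ and $c_1\ge1$. Suppose that for
$m=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$ there is a kernel that maps $m$
regression observations with parameter $h$ to within $\sum_{j=0}^3c_j|h|^j$ of
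$\cN(h,vI/m)$, for all $h\in\R^d$. Then there is a kernel, built from these
two, that maps $n$ regression observations to within
$C\sum_{j=0}^3c_j(D/n)^{j/2}$ of $\cN(\theta,vI/n)$, for all $\theta\in\Theta$.
The same holds for kernels in the opposite direction.
\end{lemma}

\begin{proof}
We first check that the least squares estimator $\hat\theta$ over $\Theta$,
computed from $m$ regression observations or from one $\cN(\theta,vI/m)$
observation, satisfies
\begin{equation}\label{pilot}
\E\min(1,|\hat\theta-\theta|)^3\le C(D/n)^{3/2}.
\end{equation}
We may assume $n\ge CD$. Let $\mathcal U$ be the set of unit vectors in the sums
of two of the subspaces, and let $X$ be the design matrix. By
\cite[Theorem 4.6.1]{Ver} and a union bound, $|Xu|^2\ge m/2$ for all
$u\in\mathcal U$ with probability at least $1-2e^{-cm}$. On this event, the
inequality $|X(\hat\theta-\theta)|^2\le2\ip{\xi}{X(\hat\theta-\theta)}$ gives
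\[
|\hat\theta-\theta|\le\frac4m\sup_{u\in\mathcal U}\ip{X^\top\xi}u .
\]
The supremum is at most twice a maximum over $e^{CD}$ unit vectors. Given
$\xi$, each term of that maximum is subgaussian with parameter $K|\xi|$. So the
third moment of the supremum is at most
$CD^{3/2}\E|\xi|^3\le C(Dm)^{3/2}$, and \eqref{pilot} follows. For the Gaussian
observation, $|\hat\theta-\theta|\le2\sqrt{v/m}\sup_{u\in\mathcal U}\ip gu$,
and the same argument applies.

Now split the sample into two halves. Compute $\hat\theta$ from the first half,
and replace each $Y_i$ in the second half by $Y_i-\ip{x_i}{\hat\theta}$. Given
the first half, this is a regression with parameter $h=\theta-\hat\theta$. Apply
the kernel and add $\hat\theta$ to its output. Since $c_1\ge1$, the conditional
error is at most $\sum c_j\min(1,|h|)^j$. By \eqref{pilot}, the first half and
the output are jointly within $C\sum c_j(D/n)^{j/2}$ of a pair consisting of
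the first half and an \emph{independent} Gaussian observation.

For that pair, compute a pilot from the Gaussian observation and convert the
first half in the same way. The two errors add. We obtain two independent
Gaussian observations, whose weighted average is sufficient and has law
$\cN(\theta,vI/n)$. For the opposite direction, split the Gaussian observation
into two independent ones and perform the two conversions in reverse order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider $m$ observations with parameter $h$. We construct a kernel that maps
them to within
\begin{equation}\label{loc1}
C\delta^{-2}\big(|h|+\sqrt{\log(2d)/m}\big)
\end{equation}
of $\cN(h,(1+5\delta)I/m)$. The theorem then follows from Lemma~\ref{lem:loc}
after replacing $\delta$ by $\delta/5$. We may assume $|h|^2\le\delta/2$, since
otherwise \eqref{loc1} is trivial.

Put $R_i=Y_i+\sqrt\delta\,\zeta_i$, with fresh standard Gaussian variables
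$\zeta_i$. We have $\E R_i^2\in[1,1+3\delta/2]$ and $\E R_i^4\le C$. So the
event $\cA=\{m/2\le|R|^2\le(1+2\delta)m\}$ fails with probability at most
$C/(\delta\sqrt m)$. Outside $\cA$, output $0$. On $\cA$, take $Z$ from
Theorem~\ref{th:clt} with weights $a=R/|R|$, and output
\[
\frac1m\Big(|R|\,Z+\big((1+5\delta)m-(1+\delta)|R|^2\big)^{1/2}g\Big),
\]
where $g$ is a fresh standard Gaussian vector. This kernel does not use the law
of the noise.

Given $R$, the $x_i$ are independent, with divergences $H(R_i)$ from $\mu$. On
$\cA$, the conditional law of the output is thus within
$C\delta^{-3/2}\varepsilon$ of the Gaussian law with mean
$m^{-1}\sum R_i\E(x_i\mid R_i)$ and covariance $(1+5\delta)I/m$. By
Cauchy--Schwarz and Lemma~\ref{lem:info},
\begin{align*}
\E[\varepsilon I_{\cA}]
&\le C\big(\E[R_1^2H(R_1)]\big)^{1/2}
+C\big(\log(2d)+m\E H(R_1)\big)^{1/2}\big(\E R_1^4/m\big)^{1/2}\\
&\le C\big(|h|/\sqrt\delta+\sqrt{\log(2d)/m}\big).
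\end{align*}
By Lemma~\ref{lem:info} and (F1), replacing the mean by $h$ costs at most
$C|h|/\sqrt\delta$ on average. This proves \eqref{loc1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $k\ge8Lm$. We compare two experiments with parameter $h\in\R^d$. The first
consists of $m$ regression observations and an independent vector
$T_0\sim\cN(kh,kI)$. The second consists of one vector with law
$\cN((k+m)h,(k+m)I)$. We construct kernels from the first to the second and
from the second to the first, with errors at most
\begin{equation}\label{steps}
C(|h|+\sqrt k\,|h|^3)+e^{-ck}\qquad\text{and}\qquad
C(|h|+\sqrt k\,|h|^2)+e^{-ck},
\end{equation}
respectively. We may assume $L|h|^2\le1/2$.

\emph{The kernel.} With a fresh $g\sim\cN(0,I)$, put $T=(T_0+\sqrt k\,g)/2$ and
$Z'=(T_0-T)/\sqrt{k/2}$. These vectors are independent, with
$T\sim\cN(kh/2,kI/2)$ and $Z'\sim\cN(\nu,I)$, where $\nu=\sqrt{k/2}\,h$. Let
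$\cA=\{\sum Y_i^2\le k/(4L)\}$. Bernstein's inequality gives
$\Pb(\cA^c)\le e^{-ck}$. Apply the absorption step with weights
$a_i=Y_iI_{\cA}$, with $k/2$ in place of $k$, and with $r=k/2+m$. We always have
$W\preceq kI/4$. If $h=0$, Lemma~\ref{lem:step}(c), applied conditionally on
the responses, shows that $T^+\sim\cN(0,(k+m)I)$ exactly.

\emph{The matrix $W$.} Apply Lemma~\ref{lem:step}(a) with $\lambda=h$. On $\cA$,
the joint law of the quadruples $(Y_i,x_i,N_i,V_i)$ agrees with the product of
$m$ copies of a law $\Pb^*$. Let $\Pb_0^*$ be the version of $\Pb^*$ for $h=0$,
under which $Y\sim\cN(0,1)$ is independent of $(x,N,V)$. Then
\[
\frac{d\Pb^*}{d\Pb_0^*}=e^{Y\ip hG-q},\qquad
G=x+N,\qquad q=\tfrac12\big(\ip hx^2+Y^2h^\top Vh\big)\ge0 .
\]
Put $B=m\,\E^*[Y^2U]$. Since $Y$ is symmetric under $\Pb_0^*$,
\[
B-mI=m\,\E_0^*\big[Y^2U\big(\cosh(Y\ip hG)e^{-q}-1\big)\big].
\]
We use $|e^{-q}\cosh y-1|\le\cosh y-1+q$, together with
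$\E_0^*[\cosh(Y\ip hG)\mid Y]=e^{LY^2|h|^2/2}$. This gives the first of the
bounds
\begin{equation}\label{WB}
\|B-mI\|\le Cm|h|^2,\qquad
\E\big[|(W-B)w|\,I_{\cA}\big]\le C\sqrt m\,|w|\quad\text{for all }w\in\R^d .
\end{equation}
The second is a variance bound under the product law. Also
$B\preceq2LmI\preceq kI/4$.

\emph{The first bound in \eqref{steps}.} For positive definite matrices $P$ and
$Q$,
\[
P^{1/2}-Q^{1/2}=\frac1\pi\int_0^\infty
\sqrt t\,(tI+P)^{-1}(P-Q)(tI+Q)^{-1}dt .
\]
Take $P=rI-W$ and $Q=rI-B\succeq kI/4$, and put $u=Q^{1/2}\nu$. The matrix $Q$
is deterministic, so \eqref{WB} gives
\[
\E\big[|P^{1/2}\nu-u|\,I_{\cA}\big]
\le C\sqrt m\,|\nu|\int_0^\infty\frac{dt}{\sqrt t\,(t+k/4)}\le C\sqrt k\,|h| .
\]
The inequality $|\sqrt y-\sqrt{y_0}|\le|y-y_0|/\sqrt{y_0}$, with $y_0=k/2$,
gives
\[
|u-kh/2|\le|(B-mI)h|\le Cm|h|^3 .
\]
Now apply Lemma~\ref{lem:step}(c) conditionally on the responses.
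Lemma~\ref{lem:info}, with $\xi=0$ and $\rho=1$, shows that
$\E\alpha\le Cm|h|^2$. It also shows that $\sum Y_i\E(x_i\mid Y_i)$ is within
$C\sqrt m\,|h|$ of $mh$ in mean. Combining these bounds with (F1) proves the
claim.

\emph{The second bound in \eqref{steps}.} Consider the joint law of the first
experiment and all the auxiliary variables. Its likelihood ratio with respect
to $h=0$ is
\[
\Lambda_1=\exp\Big(\Big\langle h,\,T_0+\sum Y_ix_i\Big\rangle
-\frac k2|h|^2-\frac12\sum\ip h{x_i}^2\Big).
\]
Put $\Lambda_2=\exp(\ip h{T^+}-(k+m)|h|^2/2)$. As the reverse kernel, take the
conditional law of all the variables given $T^+$ under $h=0$. Since $T^+$ is
exactly Gaussian under $h=0$, this kernel maps the second experiment to the law
with likelihood ratio $\Lambda_2$. Its error is therefore at most
\[
\E_h(1-\Lambda_2/\Lambda_1)_+\le\E_h\min\big(1,|\log(\Lambda_2/\Lambda_1)|\big).
\]
On $\cA$ we have
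\[
\log\frac{\Lambda_2}{\Lambda_1}
=\big\langle(P^{1/2}-\sqrt{k/2}\,I)h,\,Z'\big\rangle
+\frac12\sum\big(\ip h{x_i}^2-|h|^2\big).
\]
Here $|(P^{1/2}-\sqrt{k/2}\,I)h|\le|(W-mI)h|/\sqrt{k/2}$, and $Z'$ is
independent of $W$ and $\cA$. By \eqref{WB}, the mean absolute value of the
last display on $\cA$ is at most
\[
C(|h|+\sqrt k\,|h|^3)(1+\sqrt k\,|h|)+C\sqrt m\,|h|^2 .
\]
This proves the claim when $\sqrt k\,|h|^2\le1$. Otherwise the claim is
trivial.

\emph{Iteration.} Consider $n'$ regression observations, where $n'$ is
$\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. Let $k_1=\lceil C_0\log n\rceil$,
with $C_0$ large enough that $k_1\ge8L$ and $e^{-ck_1}\le1/n$. We may assume
$k_1\le n'$, since otherwise $n$ is bounded. Replace the first $k_1$
observations by an $\cN(0,k_1I)$ vector. In the reverse direction, simulate them
with $h=0$. By Pinsker's inequality, either operation costs at most
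$\sqrt{k_1}\,|h|$.

Then apply \eqref{steps} along the sequence
$k_{j+1}=\min(n',k_j+\lfloor k_j/(8L)\rfloor)$. There are at most $C\log n$
steps, and $\sum\sqrt{k_j}\le C\sqrt n$. The total errors in the two directions
are at most
\[
C\big(n^{-1}+|h|\log n+\sqrt n\,|h|^3\big)\qquad\text{and}\qquad
C\big(n^{-1}+|h|\log n+\sqrt n\,|h|^2\big).
\]
Lemma~\ref{lem:loc} gives \eqref{oneside}. It also gives \eqref{twoside},
because $D^{3/2}/n\le D/\sqrt n$ in the nontrivial case $D\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:norms}]
Let $f(y)=\sup_{t\in B}\ip ty$ and $w=\E f(g)\ge0$. Put
\[
F(k,l)=\E f(\sqrt k\,g+x_1+\dots+x_l).
\]
Since $f$ is convex, $\E f(y+A^{1/2}g)$ is nondecreasing in the positive
semidefinite matrix $A$. Since $f$ is also subadditive,
\begin{equation}\label{sub}
f(y)\le\E f(y+A^{1/2}g)\le f(y)+\|A\|^{1/2}w .
\end{equation}

Let $k\ge2Lm$, and apply Lemma~\ref{lem:step}(a) with $a_i=1$, $\lambda=0$ and
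$Q_i=\mu$. It shows that $\sqrt k\,g+x_1+\dots+x_m$ has the law of
\[
\Big(\sum G_i+\sqrt{k-Lm}\;g'\Big)+W^{1/2}g'',
\]
where $g',g''$ are fresh standard Gaussian vectors. The vector in parentheses
has law $\cN(0,kI)$. Put $\ell=\log(dn)$ and $\tau_m=C_1\sqrt{m\ell}$. By (F4),
$\Pb(\|W-mI\|>\tau_m)\le1/n$ if $C_1$ is large enough. We use \eqref{sub} on
this event and monotonicity on its complement. For every $l\ge0$, this yields
\begin{equation}\label{chain}
F(k+(m-\tau_m)_+,\,l)-\frac{\sqrt{Lm}}n\,w\le F(k,\,l+m)
\le F(k+m+\tau_m,\,l)+\frac{\sqrt{Lm}}n\,w .
\end{equation}

Let $m_0=\lceil4C_1^2\ell\rceil$ and $k_0=2Lm_0$, so that $\tau_m\le m/2$ for
$m\ge m_0$. Cut the sample into batches of sizes
$m_j=m_0+\lfloor n_j/(4L)\rfloor$, where $n_j$ is the total size of the earlier
batches, and truncate the last batch. Start from $F(k_0,n)$ and apply either
side of \eqref{chain} repeatedly. Before batch $j$, the first argument of $F$ is
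at least $k_0+n_j/2\ge2Lm_j$, so each step is allowed. The numbers $n_j$ grow
geometrically, so $\sum\sqrt{m_j}\le C\sqrt n$. Since $F(k,0)=\sqrt k\,w$, we
obtain
\[
\big(n-C\sqrt{n\ell}\big)_+^{1/2}w-Cw\le F(k_0,n)
\le\big(k_0+n+C\sqrt{n\ell}\big)^{1/2}w+Cw .
\]
By \eqref{sub}, $0\le F(k_0,n)-F(0,n)\le\sqrt{k_0}\,w$. Hence
$|F(0,n)-\sqrt n\,w|\le C\sqrt\ell\,w$, and it remains to divide by $\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
Suppose that a kernel has error at most $\epsilon\in(0,1]$, and let
$e\in\{-1,1\}^d$ be the vector of signs of its output. Put
$S=X^\top Y/\sqrt n$, where $X$ is the design matrix. Under $\theta=0$, each
$S_j$ is standard Gaussian.

Let $t\in(0,1]$. The parameter whose only nonzero component is
$\theta_j=t/\sqrt n$ has likelihood ratio $\Lambda_j=\exp(tS_j-t^2/2)$.
Comparing the means of $e_j$ under this parameter and under $\theta=0$, we get
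\[
\E_0[e_j(\Lambda_j-1)]\ge2\Phi(t/\sqrt v)-1-4\epsilon
\ge\frac{2t}{3\sqrt v}-4\epsilon .
\]
Also $\E_0(\Lambda_j-1-tS_j)^2=\exp(t^2)-1-t^2\le t^4$. Taking
$t=\sqrt\epsilon$ gives $\E_0[e_jS_j]\ge2/(3\sqrt v)-5\sqrt\epsilon$.

Under $\theta=0$, couple $e$ with a uniform sign vector $e'$ so that
$\Pb(e\ne e')\le\epsilon$. Then $|\E_0[(e_j-e'_j)S_j]|\le2\sqrt\epsilon$.
Summing over $j$,
\[
d\Big(\frac2{3\sqrt v}-7\sqrt\epsilon\Big)
\le\frac1{\sqrt n}\E_0\ip Y{Xe'}\le\big(\E|Xe'|^2\big)^{1/2}.
\]
In case (i), $\E|Xe'|^2=nd$. In case (ii),
$\E|Xe'|^2\le n\,\E\max_x\ip x{e'}^2\le Cnd\log d$, where the maximum is over
the rows of the Hadamard matrix. In both cases the right-hand side is $o(d)$.
Hence $\epsilon\ge4/(441v)-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:phase}]
Sufficiency follows from Theorem~\ref{th:main} with $\delta=(D/n)^{1/8}$ and
from Theorem~\ref{th:exact}. For necessity, suppose that the condition on $D$
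fails. After passing to a subsequence, $D/n^\beta$ is bounded away from zero,
where $\beta=1$, $2/3$ and $1/2$ in cases (i), (ii) and (iii), respectively.

\emph{The prior.} Fix $c_0>0$ with $(1+\gamma)(1-c_0)>1$. Put $Q=c_1n^\beta$,
with $c_1>0$ so small that $Q\le\min(c_0D/2,\,n/2)$. For large $n$, the integer
$q=\lceil Q/(c_0\log d)\rceil$ is at most $\min(s,Q)$. Take $q$ disjoint blocks
of $\lfloor d/q\rfloor$ coordinates. Let $\vartheta$ have one component equal to
$\sqrt{Q/q}$ at an independent uniform position in each block, and zeros
elsewhere. Set $\theta=\vartheta/\sqrt n$. Then $|\vartheta|^2=Q$ and, for an
independent copy $\vartheta'$,
\begin{equation}\label{overlap}
\E e^{\ip\vartheta{\vartheta'}}\le(1+2qd^{c_0-1})^q
\le\exp(2Q^2d^{c_0-1})=\exp(o(Q^2/n)).
\end{equation}

\emph{Case (iii).} By \eqref{overlap}, the $\chi^2$ divergence of the mixture of
the laws $\cN(\vartheta,I)$ from $\cN(0,I)$ tends to zero. So no test in
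$\cS_n(1)$ separates the prior from $\theta=0$. In $\cR_n$, the statistic
$(\sum Y_i^2-n)/\sqrt{2n}$ converges in law to $\cN(0,1)$ under $\theta=0$, and
to $\cN(c_1/\sqrt2,1)$ under the prior. Hence $\df(\cS_n(1),\cR_n)$ does not
tend to zero.

\emph{Cases (i) and (ii).} We compare the ability of the two experiments to
produce a short list that contains $\vartheta$. In case (ii) put $v=1$. In case
(i) put $v=v_n$, and assume $v\ge1$, which can be arranged by adding noise. In
both cases, $v-1=o(Q/n)$ and $Q^2/n\to\infty$.

For $z\in\R^d$, let $\mathcal L(z)$ be the set $\{t:\ip tz\ge Q\}$ if its prior
mass is at most
\[
\alpha=\exp\Big(-\frac Q{2v}+\frac{Q^2}{32n}\Big),
\]
and let $\mathcal L(z)$ be empty otherwise. In the sequence model, take
$z=\sqrt n\,Z=\vartheta+\sqrt v\,g$. Then $\Pb(\ip\vartheta z\ge Q)=1/2$. Since
$\ip\vartheta{\vartheta'}\ge0$, the bound \eqref{overlap} gives
\[
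\Pb(\ip{\vartheta'}z\ge Q)\le\E e^{(\ip{\vartheta'}z-Q)/v}
\le\exp\Big(-\frac Q{2v}+o(Q^2/n)\Big)=o(\alpha).
\]
By Markov's inequality, $\Pb(\vartheta\in\mathcal L(z))\to1/2$.

Now let $z$ be any randomized statistic in $\cR_n$. We use the change of measure
that underlies the converse bounds of channel coding \cite{PPV}. Put $p=Q/n$.
Let $\Pb_*$ be the law under which $x_i\sim\mu$ and $Y_i\sim\cN(0,1+p)$ are all
independent, and let $\iota=\log(d\Pb_\theta/d\Pb_*)$. Under $\Pb_*$, the
statistic $z$ is independent of $\vartheta$. Hence, for every $u$,
\[
\Pb(\vartheta\in\mathcal L(z))\le\Pb(\iota>u)+e^u\alpha .
\]
Take $u=Q/2-Q^2/(16n)$, so that $e^u\alpha\to0$. With $y_i=\ip{x_i}\theta$, we
have
\[
\iota=\frac n2\log(1+p)+M,\qquad
M=\frac1{1+p}\sum_{i=1}^n\Big(y_i\xi_i+\frac{y_i^2-p\xi_i^2}2\Big).
\]
Since $p\le1/2$, we have $\frac n2\log(1+p)\le Q/2-Q^2/(8n)$. Therefore
$\Pb(\iota>u)\le\Pb(M>Q^2/(16n))$.

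The variable $M$ is centered, with variance at most $CQ$. In case (i), the last
probability thus tends to zero. In case (ii), $p\to0$, so
$\sum(y_i^2-p\xi_i^2)=o_P(\sqrt Q)$. Moreover, $\sum y_i\xi_i$ is conditionally
Gaussian with variance $\sum y_i^2=Q(1+o_P(1))$. Hence $M/\sqrt Q$ converges in
law to $\cN(0,1)$, and the probability tends to $\Phi(-c_1^{3/2}/16)<1/2$.

In both cases, $\Pb(\vartheta\in\mathcal L(z))$ stays below $1/2$ by a fixed
margin, uniformly over all statistics $z$. So the deficiency does not tend to
zero.
\end{proof}

\end{document}
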